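# Deterministic and stable block-sparse recovery with partially known support from $(s+2k+\varepsilon m)d$ measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal has $m$ blocks of length $d$ and is supported on $s$ known and $k$ unknown blocks, where $s+2k\le m$. Recovering all such signals requires $(s+2k)d$ linear measurements. We show that, for every fixed $\varepsilon>0$, all large $m$ and every $d\ge1$, a matrix with at most $(s+2k+\varepsilon m)d$ rows can be constructed deterministically in polynomial time so that all these signals are recovered stably. Recovery is achieved by mixed $l_2/l_p$ minimisation for every $p\le p_0(\varepsilon)$, and also by a separate deterministic polynomial-time algorithm. The error is measured in the $l_2/l_1$ norm, with constants independent of the dimensions. When $s+2k$ is proportional to $m$, the information-theoretic limit can therefore be approached by a scheme that is uniform, stable, efficient and explicit, even for ordinary sparse vectors. The null space of the matrix consists of rational functions glued along an expander graph.

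## 1 Introduction

Compressed sensing seeks to reconstruct $x\in\mathbb R^N$ from $y=\Phi x+e$, where $\Phi$ is an $M\times N$ matrix and $\|e\|_2\le\nu$. In the block model, $N=md$ and $x$ consists of blocks $x[1],\dots,x[m]\in\mathbb R^d$. We regard $x$ as the $m\times d$ matrix with these rows. We write $\|x\|_2$ for the Euclidean norm of all its entries and put $\|x\|_{2,p}=(\sum_i\|x[i]\|_2^p)^{1/p}$. Ordinary sparsity is the case $d=1$.

Suppose that a set $T$ of $s$ blocks is given in advance, and that at most $k$ other blocks are significant. The deviation from this model is

$$\sigma_p(x)=\min_{|S|\le k}\|x_{(T\cup S)^c}\|_{2,p}.$$

Following the work of Vaswani and Lu [1] on known supports, He *et al.* [2] studied the non-convex problem

$$\min_z\ \|z_{T^c}\|_{2,p}\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\nu. \tag{1}$$

Using the restricted $p$-isometry property of [3, 4], they bounded its error and the number of Gaussian measurements it needs. Their aim was to save measurements by decreasing $p$ and enlarging the known part of the support. No method can go below $(s+2k)d$ measurements. We ask whether this limit can be approached for all signals, stably, with an efficient decoder and with a deterministic matrix.

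The known approaches each give up one of these requirements.

- Prony's method and related Reed–Solomon decoders use only $2k$ measurements when $d=1$ and $s=0$ [5, 6]. However, the Vandermonde systems involved can be exponentially ill conditioned [7].
- Convex minimisation with Gaussian matrices is stable and efficient, but its uniform threshold for $k/M$ stays well below $1/2$ when $d=1$ [8, 9]. The ratio $1/2$ is reached in [10] for long blocks and $M/N\to1$.
- Small $p$ improves the Gaussian thresholds [3, 9, 11], but these results concern a global minimiser and do not provide an algorithm for finding it.
- Spatial coupling [12] is efficient and optimal for a signal chosen independently of the matrix. It does not give a guarantee for all signals.
- Explicit constructions from expanders [13–15] lose a large factor in the number of rows. The recent explicit restricted isometries of Kümmerle and Mixon [16] reach sparsity $M^{2/3-o(1)}$.

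Our main result, Theorem 12, meets all the requirements at the cost of $\varepsilon N$ additional rows. For fixed $\varepsilon$ and large $m$, it gives an explicit matrix with $M\le(s+2k+\varepsilon m)d$ orthogonal rows of length between 1 and 2. It also gives a polynomial-time decoder whose output satisfies

$$\|\hat x-x\|_{2,1}\le C(\varepsilon)\big(\sigma_1(x)+\sqrt m\,\nu\big)$$

for every $x$ and every $T$ of size $s$. On the same matrix, (1) is stable for all $p\le p_0(\varepsilon)$. In particular, for $d=1$ and $s=0$, every ratio $k/M<1/2$ is attainable at every fixed undersampling ratio $M/N$. To our knowledge, no stable polynomial-time scheme with this uniform guarantee was known, even with a random matrix. The constants are very large, so the result is a theoretical one.

The construction is a real analogue of algebraic-geometry codes, which approach the Singleton bound over large finite fields [17]. Expander-based codes also approach that bound [18], but they split each symbol into many parts, which cannot be done linearly with one real coordinate. We instead place a rational function at each vertex of an expander and match Laurent coefficients across the edges.

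This gluing is a truncated form of the classical plumbing construction of Riemann surfaces [19]. The way we count zeros is modelled on limit linear series [20, 21], and the decoder follows the error-locator method [22, 23]. The new ingredient is a zero count that survives perturbation, with constants independent of the size of the graph (Lemma 8). The proofs use no algebraic geometry.

Section 2 derives the guarantee for (1) from a property of the null space. Section 3 constructs such null spaces, and Section 4 gives the algorithm and the main theorem.

## 2 Block-sparse recovery with partially known support from a spread null space

We use an $l_1$ version of a notion from [14].

**Definition 1:** Let $\Gamma\ge1$. A subspace $\mathcal C\subset\mathbb R^m$ is *$(R,\Gamma)$-spread* if

$$\|h\|_1\le\Gamma\|h_{J^c}\|_1\qquad\text{for all }h\in\mathcal C\text{ and }|J|\le R.$$

A *measurement matrix of $\mathcal C$* is $\Phi=\Phi_0\otimes I_d$, where the rows of $\Phi_0$ form an orthogonal basis of $\mathcal C^\perp$ and have lengths in $[1,2]$.

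Such a matrix has $d\cdot\operatorname{codim}\mathcal C$ rows. Its null space consists of the signals whose $d$ columns lie in $\mathcal C$, and its pseudo-inverse satisfies $\|\Phi^+\|\le1$. If $\mathcal C$ has a rational basis, Gram–Schmidt orthogonalisation and rescaling give a rational $\Phi$.

To pass from vectors to blocks, let $\xi$ be uniform on a four-wise independent family $\Xi$ of sign vectors in $\{\pm1\}^d$. Explicit families of size $O(d^2)$ are given in [24]. For any matrix $h$ with $d$ columns, we have $\mathbb E\|h\xi\|_2^2=\|h\|_2^2$ and $\mathbb E\|h\xi\|_2^4\le3\|h\|_2^4$. Hölder's inequality, applied to $h$ and to each of its rows, gives

$$\|h\|_2\le\sqrt3\,\mathbb E\|h\xi\|_2,\qquad \tfrac1{\sqrt3}\|h\|_{2,1}\le\mathbb E\|h\xi\|_1\le\|h\|_{2,1}. \tag{2}$$

The next theorem is proved by a standard argument for small $p$; compare [2, 25].

**Theorem 2:** Let $0<\tau\le1$ and $k\le m$, and let $\Phi$ be a measurement matrix of an $(s+2k+\tau m,\Gamma)$-spread subspace. Suppose that $0<p\le1/2$ and $(4\Gamma)^p\le(1+\tau)^{1/4}$. Then every solution $x^*$ of (1) obeys

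$$\|x^*-x\|_{2,1}\le C_p\,m^{1-1/p}\sigma_p(x)+12\Gamma\sqrt m\,\nu, \tag{3}$$

where $C_p$ depends only on $p$ and $\tau$.

*Proof:* Put $h=x^*-x$, so that $\|\Phi h\|_2\le2\nu$.

(i) Write $h=h_0+h_1$, where $h_1=\Phi^+\Phi h$. Then $\|h_1\|_{2,1}\le2\sqrt m\,\nu$, and every $h_0\xi$ belongs to $\mathcal C$. Definition 1 and (2) show that, for $|J|\le s+2k+\tau m$,

$$\|h\|_{2,1}\le2\Gamma\|h_{J^c}\|_{2,1}+6\Gamma\sqrt m\,\nu.$$

We may assume $\|h\|_{2,1}>12\Gamma\sqrt m\,\nu$, since otherwise (3) holds. Then

$$\|h\|_{2,1}\le4\Gamma\|h_{J^c}\|_{2,1}. \tag{4}$$

(ii) Let $S\subset T^c$ attain $\sigma_p(x)$. Minimality of $x^*$ and the triangle inequality for $\|\cdot\|_{2,p}^p$ give

$$\|h_{(T\cup S)^c}\|_{2,p}^p\le\|h_S\|_{2,p}^p+2\sigma_p(x)^p.$$

Let $a_1\ge a_2\ge\cdots$ be the norms of the blocks of $h$ outside $T$, followed by zeros. By Hölder's inequality,

$$\Theta^p:=\sum_{i>k}a_i^p\le k^{1-p}\|h\|_{2,1}^p+2\sigma_p(x)^p. \tag{5}$$

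(iii) Set $j=\lceil\tau m\rceil$. Let $J$ consist of $T$ and the $2k+j-1$ largest blocks outside $T$. Since $a_{2k+j}^p\le\Theta^p/(k+j)$,

$$\|h_{J^c}\|_{2,1}\le a_{2k+j}^{1-p}\Theta^p\le(k+j)^{1-1/p}\Theta.$$

Also $(k/(k+j))^{1-p}\le(1+\tau)^{-1/2}$. Combining these estimates with (4) and (5), we obtain

$$\|h\|_{2,1}^p\le(1+\tau)^{-1/4}\|h\|_{2,1}^p+2(1+\tau)^{1/4}(\tau m)^{p-1}\sigma_p(x)^p.$$

Rearranging proves (3). □

**Corollary 3:** Suppose also that $\|v\|_2\le\Lambda\|v\|_1/\sqrt m$ for all $v\in\mathcal C$, where $\Lambda\ge1$. Then every feasible point $z$ of (1) satisfies

$$\|z-x\|_2\le2\Lambda\,\|z-x\|_{2,1}/\sqrt m+6\Lambda\nu.$$

*Proof:* Decompose $h=z-x$ as in step (i). By (2), $\|h_0\|_2\le\sqrt3\Lambda\|h_0\|_{2,1}/\sqrt m$. Now use $\|h_1\|_2\le2\nu$ and $\|h_1\|_{2,1}\le2\sqrt m\,\nu$. □

**Remark 4:** If $s+2k\le m$ and $M<(s+2k)d$, some non-zero null vector is supported on $T$ and $2k$ further blocks. It is the difference of two admissible signals, so no decoder recovers them all.

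The additional term $\varepsilon m$ cannot in general be replaced by $o(m)$ either. For $d=1$ and $s=0$, a guarantee $\|\hat x-x\|_1\le C\sigma_1(x)$ forces $M\ge c(C)\,k\log(m/k)$ [26]. This exceeds $3k$ when $k/m$ is a sufficiently small constant.

## 3 Explicit spread subspaces of nearly minimal codimension

We need two known constructions.

**Lemma 5:** The following objects can be constructed in deterministic polynomial time.

(a) For every $\tau>0$ there is $\eta\in(0,\tau]$ such that, for all large $n$, there is a rational subspace $\mathcal X\subset\mathbb R^n$ of codimension at most $\tau n$ with

$$\|v_J\|_1\le\tfrac14\|v\|_1\qquad(v\in\mathcal X,\ |J|\le\eta n).$$

(b) For every $\eta>0$ there is $\Delta$ such that, for every perfect square $n$, there is a $\Delta$-regular multigraph on $n$ vertices in which any two sets of at least $\eta n/4$ vertices are joined by an edge.

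Part (a) is the null space estimate of [13] applied to the constant-degree lossless expanders of [27]. Part (b) is the expander mixing lemma applied to a power of the Margulis graph; see [28].

Fix $\tau$ with $1/\tau$ an integer, and take $\eta$, $\Delta$, $\mathcal X$ and the graph from Lemma 5. At each vertex, label the $\Delta$ edge ends by $a=1,\dots,\Delta$ and call them *ports*. A loop uses two ports. Put

$$b=\Delta/\tau,\qquad m=nb,\qquad\text{so that }\tau m=\Delta n.$$

The coordinates of $\mathbb R^m$ are indexed by pairs $(u,i)$, where $u$ is a vertex and $1\le i\le b$. Other values of $m$ are treated in Theorem 12. For an integer $H\ge1$, define

$$H^+=2b+(2\Delta+1)H+1,$$

and set

$$H_1=1^+,\qquad H_2=(H_1+1)^+,\qquad L=4H_2+2.$$

Let $\mathcal R(w,\ell)$ be the space of real rational functions

$$\phi(z)=\sum_{j=0}^{w}\alpha_jz^j+\sum_{a=1}^{\Delta}\sum_{j=1}^{\ell}\frac{\beta_{a,j}}{(z+a)^j}.$$

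Equivalently, $\phi$ is a polynomial of degree at most $w+\Delta\ell$ divided by $\prod_a(z+a)^\ell$. Hence $\mathcal R(w,L)\,\mathcal R(w',L)\subset\mathcal R(w+w',2L)$. We write

$$\|\phi\|=\sum_j|\alpha_j|+\sum_{a,j}|\beta_{a,j}|,\qquad P\phi=(\alpha_0,\dots,\alpha_w),$$

and let $c_{a,j}(\phi)$ be the coefficient of $(z+a)^j$ in the Laurent expansion of $\phi$ at $-a$.

**Lemma 6:** There is $A\ge1$, depending only on $\tau$, such that the following hold for $0\le w\le b$ and non-zero $\phi,\psi\in\mathcal R(w,2L)$.

(a) We have $|\phi(i)|\le A\|\phi\|$ for $1\le i\le b$, and $|c_{a,j}(\phi)|\le A\|\phi\|$ for $|j|\le2L$. Moreover,

$$A^{-1}\|\phi\|\|\psi\|\le\|\phi\psi\|\le A\|\phi\|\|\psi\|.$$

(b) Let $Z(\phi)$ be the number of $i\in\{1,\dots,b\}$ with $|\phi(i)|\le\|\phi\|/A$. Let the *order* $o_a(\phi)$ be the least $j\in[-2L,2L)$ with $|c_{a,j}(\phi)|>\|\phi\|/A$, or $2L$ if there is none. Then

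$$Z(\phi)+\sum_{a=1}^{\Delta}o_a(\phi)\le w. \tag{6}$$

*Proof:* Part (a) follows by compactness, since the spaces are finite dimensional and a product of non-zero rational functions is non-zero.

For (b), take $I\subset\{1,\dots,b\}$ and integers $o_a\in[-2L,2L]$ with $|I|+\sum_ao_a>w$. Consider the functionals $\phi(i)$ for $i\in I$, and $c_{a,j}(\phi)$ for $-2L\le j<o_a$. If they all vanish, the numerator of $\phi$ has more than $w+2\Delta L$ zeros, so $\phi=0$. The maximum of their absolute values is therefore a norm on $\mathcal R(w,2L)$. There are finitely many such systems. For large $A$, each of these norms exceeds $\|\phi\|/A$ on all non-zero $\phi$, which proves (6). □

We now choose a small rational $\rho>0$. Constants in $O(\cdot)$ below depend on $\tau$, but not on $\rho$ or $n$. We impose finitely many smallness conditions on $\rho$, all independent of $n$. Thus $\rho$ ultimately depends only on $\tau$.

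A *family* $F=(F_u)$ assigns a rational function to each vertex. Its evaluation is $\operatorname{ev}F=(F_u(i))_{u,i}\in\mathbb R^m$, and $PF$ is the array with rows $PF_u$. Norms of arrays are entrywise. Products of families, and of vectors, are taken coordinatewise.

For an edge $e$ joining port $a$ of $u$ to port $a'$ of $v$, define the mismatch

$$\partial_{e,j}F=\rho^jc_{a,j}(F_u)-\rho^{-j}c_{a',-j}(F_v),\qquad|\partial_eF|=\max_{|j|\le2L}|\partial_{e,j}F|.$$

Reversing the edge replaces $\partial_{e,j}$ by $-\partial_{e,-j}$, so the orientation is immaterial. The space of *glued families* is

$$\mathcal G_w=\{f\in\mathcal R(w,L)^n:\ \partial_{e,j}f=0\text{ for all }e\text{ and }|j|\le L\}.$$

There are $n(w+1+\Delta L)$ unknowns and $(2L+1)\Delta n/2$ equations, so

$$\dim\mathcal G_w\ge n(w+1-\Delta/2). \tag{7}$$

**Lemma 7:** Let $f\in\mathcal G_w$ and $\lambda\in\mathcal G_{w'}$, where $w,w'\le b$. Then

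$$\sum_u\|f_u\|\le2\|Pf\|_1,\qquad\max_u\|f_u\|\le2\max_u\|Pf_u\|_1. \tag{8}$$

For every edge $e$ with ends $u,v$,

$$\begin{aligned}|\partial_ef|&=O(\rho^{L+1})(\|f_u\|+\|f_v\|),\\ |\partial_e(\lambda f)|&=O(\rho^{L+1})(\|\lambda_u\|+\|\lambda_v\|)(\|f_u\|+\|f_v\|).\end{aligned} \tag{9}$$

*Proof:* The gluing equations give $c_{a,-j}(f_u)=\rho^{2j}c_{a',j}(f_v)$ for $1\le j\le L$. Hence

$$\|f_u\|\le\|Pf_u\|_1+O(\rho^2)\sum_{v\sim u}\|f_v\|.$$

Summing over $u$, or taking the maximum, proves (8).

For any family $F$, the numbers $\partial_{e,j}F$ are the Fourier coefficients of

$$\zeta\longmapsto F_u(-a+\rho\zeta)-F_v(-a'+\rho/\zeta),\qquad|\zeta|=1. \tag{10}$$

Cauchy's estimate on a circle of radius $1/2$ gives $|c_{a,j}(\phi)|=O(2^j\|\phi\|)$ for $j\ge0$. Together with the gluing equations, this shows that both terms of (10) are $O(\|f_u\|+\|f_v\|)$ when $F=f$. Their difference contains only frequencies $|j|>L$, so it is $O(\rho^{L+1})(\|f_u\|+\|f_v\|)$.

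The same bounds hold for $\lambda$. Both estimates in (9) follow, because a Fourier coefficient is bounded by the supremum norm. □

The next lemma is the main estimate. It says that an approximately glued family of degree $w$ that is not small at a fixed fraction of the vertices has at most about $wn$ small evaluations.

**Lemma 8:** Let $1\le H\le H_1+1$, $0\le w\le b$ and $F\in\mathcal R(w,2L)^n$. Suppose there is a set $E$ of at most $\sqrt\rho\,n$ vertices such that

- $\|F_u\|\le\rho^{-H}$ for $u\notin E$;
- $|\partial_eF|\le\rho^{L/2}$ for every edge with no end in $E$.

If $\|F_u\|\ge\rho^H$ for at least $\eta n/3$ vertices, then

(a) $\|F_u\|\ge\rho^{H^+}$ for all but at most $\eta n/4$ vertices;

(b) at least $(b-w)n-\tau m$ entries of $\operatorname{ev}F$ have magnitude at least $\rho^{H^++1}$.

*Proof:* Write $\theta_u=\|F_u\|$ and $U=\{u\notin E:\theta_u\ge\rho^{H^+}\}$.

(i) Consider a port of $u\in U$ whose edge leads to $v\notin E$. Let $o$ be the order of $F_u$ at this port, and suppose $o\le H^+$. Since $H^+<2L$, the definition of the order and the bound on $\partial_{e,o}F$ give

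$$A^{-1}\rho^o\theta_u\le A\rho^{-o}\theta_v+\rho^{L/2}.$$

The left side is at least $\rho^{2H^+}/A$. This exceeds $2\rho^{L/2}$, because $L/2\ge2H^++1$ and $\rho$ is small. Taking $2A^2\le\rho^{-1/2}$, we conclude that

$$\theta_v\ge\rho^{2o+1/2}\theta_u\qquad\text{whenever }o\le H^+. \tag{11}$$

This has three consequences.

1. If $\theta_v\le\theta_u$, then $o\ge0$.
2. If $\theta_u\ge\rho^q$ with $q\in\{H,H^+\}$, then $o\ge-q$. Otherwise (11) would give $\theta_v\ge\rho^{-q-3/2}>\rho^{-H}$.
3. If also $v\in U$, and $o'$ is the order at the other end of the edge, then $o+o'\ge0$. Indeed, if $o+o'\le-1$, the second consequence shows that both orders are below $H^+$. Applying (11) in both directions then gives $\rho^{2(o+o')+1}\le1$, a contradiction.

(ii) Let $U_0$ consist of the vertices with $\theta_u\ge\rho^H$ that are neither in $E$ nor adjacent to $E$. For small $\rho$, we have $|U_0|\ge\eta n/4$.

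At a vertex of $U_0$, every order is at least $-H$. By (6), every order there is then at most $b+\Delta H$. By (11), every neighbour $v$ of $U_0$ satisfies

$$\theta_v\ge\rho^{2b+2\Delta H+1/2+H}\ge\rho^{H^+},$$

and hence lies in $U$. No edge joins $U_0$ to the complement of $U$, so Lemma 5(b) gives $|U|>(1-\eta/4)n$. This proves (a).

(iii) Sum (6) over $u\in U$. An edge inside $U$ contributes a non-negative total order, by the third consequence. An edge from $U$ to a vertex outside $U\cup E$ contributes a non-negative order, by the first. There are at most $\Delta|E|$ remaining ports, and each has order at least $-2L$. Therefore

$$\sum_{u\in U}\big(b-Z(F_u)\big)\ge(b-w)|U|-2L\Delta\sqrt\rho\,n\ge(b-w)n-\tau m.$$

Each evaluation counted on the left has magnitude greater than $\theta_u/A\ge\rho^{H^++1}$. This proves (b). □

Given an integer $R\ge0$, put

$$w=b-\lceil R/n\rceil-7\Delta. \tag{12}$$

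If $w<0$, let $\mathcal C_R=\{0\}$. Otherwise define

$$\mathcal F=\{f\in\mathcal G_w:\text{ every column of }Pf\text{ lies in }\mathcal X\},\qquad\mathcal C_R=\operatorname{ev}\mathcal F.$$

A rational basis of $\mathcal C_R$ can be computed in polynomial time. Summing Lemma 5(a) over the columns gives

$$\sum_{u\in J}\|Pf_u\|_1\le\tfrac14\|Pf\|_1\qquad(f\in\mathcal F,\ |J|\le\eta n). \tag{13}$$

**Theorem 9:** The subspace $\mathcal C_R$ has codimension at most $R+10\tau m$ and is $(R,\Gamma)$-spread, where $\Gamma$ depends only on $\tau$.

*Proof:* If $w<0$, then $m<R+8\tau m$ and the claim is immediate. Assume $w\ge0$.

Let $f\in\mathcal F$ be non-zero. By (8), we may normalise it so that $\|Pf\|_1=n$. The set $E=\{u:\|f_u\|>1/\rho\}$ then has at most $2\rho n$ elements. By (9), the mismatch is $O(\rho^L)$ on edges avoiding $E$.

The vertices with $\|Pf_u\|_1\ge1/2$ carry at least half of $\|Pf\|_1$. By (13), there are more than $\eta n$ of them. Lemma 8 therefore applies with $H=1$. By (12), at least $R+6\tau m$ evaluations have magnitude at least $\rho^{H_1+1}$. Undoing the normalisation, we get

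$$\|Pf\|_1\le\rho^{-H_1-1}\|(\operatorname{ev}f)_{J^c}\|_1\qquad(|J|\le R). \tag{14}$$

In the other direction, Lemma 6(a) and (8) give

$$\|\operatorname{ev}f\|_1\le2Ab\,\|Pf\|_1. \tag{15}$$

Thus $\mathcal C_R$ is $(R,\Gamma)$-spread with $\Gamma=2Ab\rho^{-H_1-1}$.

By (8) and (14), evaluation is injective on $\mathcal F$. Hence (7) and (12) yield

$$\dim\mathcal C_R\ge n(w+1-\Delta/2)-\tau n(w+1)\ge nw-2\tau m\ge m-R-10\tau m.\qquad\square$$

## 4 Recovery in polynomial time

Theorems 2 and 9 settle the performance of (1), but they do not show how to solve it. We now give a different decoder. It uses the fact, recorded in (9), that a product of glued families is almost glued. Inputs are rational, and running time is measured in bit operations for fixed $\tau$.

### 4.1 Scalar case

Let $d=1$ and $s+2k\le R$. We may assume $w\ge0$, since otherwise there is nothing to decode. Any solution of the noiseless measurement equations has the form $r=x+\operatorname{ev}f$ with $f\in\mathcal F$, and the task is to remove $f$. Put

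$$w'=\lceil(s+k)/n\rceil+3\Delta,\qquad\mathcal L=\{\lambda\in\mathcal G_{w'}:\operatorname{ev}\lambda=0\text{ on }T\}.$$

By (12),

$$(b-w-w')n\ge k+3\tau m. \tag{16}$$

On $\mathcal L$, define the quadratic form

$$Q(\lambda)=\min_{g\in\mathcal R(w+w',2L)^n}\Big\{\rho^{2L}\|g\|_2^2+\|\partial g\|_2^2+\|\operatorname{ev}g-r\cdot\operatorname{ev}\lambda\|_2^2\Big\}. \tag{17}$$

Here $\|g\|_2$ is the Euclidean norm of all the partial-fraction coefficients of $g$, and $\partial g$ lists $\partial_{e,j}g$ for all edges $e$ and $|j|\le2L$. One round of the decoder consists of four steps.

1. Diagonalise the form $Q(\lambda)-\rho^{2L-3}\|\lambda\|_2^2$ by rational congruence. Let $V$ be the span of the basis vectors with non-positive diagonal entries.
2. Find an extreme point $\lambda$ of the polytope $\{\lambda\in V:\|P\lambda\|_\infty\le1\}$, and the corresponding minimiser $g$ in (17).
3. At each vertex, find $\phi_u\in\mathcal R(w,L)$ minimising $\|g_u-\lambda_u\phi_u\|$.
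4. Return $\tilde f\in\mathcal F$ minimising $\|P\tilde f-P\phi\|_1$.

The polytope in step 2 is bounded by (8). All steps use only rational linear algebra and linear programming.

**Lemma 10:** Suppose $r=x+\operatorname{ev}f$, where $f\in\mathcal F$, $\|Pf\|_1\le n$ and $\sigma_1(x)\le\rho^{L+1}n$. Then $\|P(\tilde f-f)\|_1\le n/4$.

*Proof:* Let $S$ attain $\sigma_1(x)$. Let $Y$ consist of the vertices $u$ for which either $\|f_u\|>1/\rho$, or $|x_{(u,i)}|>\rho^L$ for some $(u,i)\notin T\cup S$. By (8) and the hypotheses, $|Y|\le3\rho n$.

(i) *There are many error locators.* Let $V_0$ consist of those $\mu\in\mathcal L$ for which $\operatorname{ev}\mu=0$ on $S$, and $\mu_u=0$ whenever $u$ is in $Y$ or adjacent to $Y$. By (7),

$$\dim V_0\ge n(w'+1-\Delta/2)-s-k-O(\rho n)\ge2\tau m.$$

For $\mu\in V_0$, use $\mu f$ as a trial family in (17). Lemmas 6 and 7 give

$$\|\mu_uf_u\|=O(\rho^{-1})\|\mu_u\|,\qquad|\partial_e(\mu f)|=O(\rho^L)(\|\mu_u\|+\|\mu_v\|).$$

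The evaluation error is $-x\cdot\operatorname{ev}\mu$. It vanishes on $T\cup S$ and is $O(\rho^L)\|\mu_u\|$ at every other coordinate $(u,i)$. Hence

$$Q(\mu)=O(\rho^{2L-2})\|\mu\|_2^2\le\rho^{2L-3}\|\mu\|_2^2.$$

Thus $V_0$ meets the positive definite subspace found in step 1 only at zero. Consequently $\dim V\ge2\tau m$.

(ii) *The computed locator is rarely small.* At an extreme point, at least $\dim V$ entries of $P\lambda$ equal $\pm1$. Each vertex has $w'+1\le b$ entries, so $\|\lambda_u\|\ge1$ for at least $2\tau n$ vertices. By (8), $\|\lambda_u\|\le2b$ for every $u$.

In view of (9), Lemma 8 applies to $\lambda$ with $H=1$ and $E=\emptyset$. Therefore

$$\|\lambda_u\|\ge\rho^{H_1}\quad\text{for all but at most }\eta n/4\text{ vertices}. \tag{18}$$

Since $\lambda\in V$ and $\|\lambda\|_2^2\le4b^2n$, we also have $Q(\lambda)\le\rho^{2L-4}n$.

(iii) *The family $F=g-\lambda f$ is small at most vertices.* By the bound on $Q(\lambda)$, at most $\rho^2n$ entries of the three vectors

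$$\rho^Lg,\qquad\partial g,\qquad\operatorname{ev}g-r\cdot\operatorname{ev}\lambda$$

exceed $\rho^{L-3}$ in magnitude. Let $E$ consist of $Y$ and the vertices involved in these entries. Then $|E|=O(\rho n)$.

Outside $E$, we have $\|F_u\|\le\rho^{-4}$. On edges avoiding $E$, (9) gives $|\partial_eF|\le\rho^{L-3}+O(\rho^L)\le\rho^{L/2}$. Thus $F$ satisfies the two upper bounds required in Lemma 8, with $H=H_1+1$ and degree $w+w'$.

Next,

$$\operatorname{ev}F=(\operatorname{ev}g-r\cdot\operatorname{ev}\lambda)+x\cdot\operatorname{ev}\lambda.$$

Since $\operatorname{ev}\lambda$ vanishes on $T$, we get $|F_u(i)|=O(\rho^{L-3})<\rho^{H_2+1}$ whenever $u\notin E$ and $(u,i)\notin S$. Hence at most $k+b|E|<k+2\tau m$ evaluations reach $\rho^{H_2+1}$.

By (16), conclusion (b) of Lemma 8 fails for $F$. Its remaining hypothesis must therefore fail too, which means that

$$\|g_u-\lambda_uf_u\|<\rho^{H_1+1}\quad\text{for all but at most }\eta n/3\text{ vertices}. \tag{19}$$

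(iv) *Division and correction.* Let $J$ be the set of vertices where (18) or (19) fails, so $|J|\le\eta n$. For $u\notin J$, the choice of $\phi_u$ gives $\|\lambda_u(\phi_u-f_u)\|\le2\rho^{H_1+1}$. Lemma 6(a) then gives $\|\phi_u-f_u\|\le2A\rho$.

Put $v=P(\tilde f-f)$ and $z=P(\phi-f)$. Step 4 ensures that $\|v-z\|_1\le\|z\|_1$. Splitting the rows into $J$ and $J^c$, and using (13), we obtain

$$\tfrac12\|v\|_1\le\|v_{J^c}\|_1-\|v_J\|_1\le2\|z_{J^c}\|_1\le4A\rho n.$$

This proves the lemma for small $\rho$. □

Lemma 10 places no bound on the entries of $x$ in $T\cup S$. We can therefore apply it repeatedly at decreasing scales.

**Theorem 11:** Let $s+2k\le R$. Given $r\in\mathbb Q^m$, $T$ and $k$, a deterministic polynomial-time algorithm finds $\hat x\in r+\mathcal C_R$ such that

$$\|\hat x-x\|_1\le C'\sigma_1(x)\qquad\text{for every }x\in r+\mathcal C_R.$$

The constant $C'$ depends only on $\tau$.

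*Proof:* For $|S|\le k$, consider the linear program

$$\min\ \|z_{(T\cup S)^c}\|_1\quad\text{s.t.}\quad z\in r+\mathcal C_R. \tag{20}$$

Let $\sigma^\circ$ be its least value over all $S$, and let $x^\circ$ be a basic solution attaining this value. Standard size bounds for linear programs give a computable $t$, polynomial in the input length, such that $\sigma^\circ$ and every entry of $x^\circ$ are either zero or at least $2^{-t}$ in magnitude.

(i) Fix a rational basis of $\mathcal F$. After each round, round the coordinates of $\tilde f$ in this basis to a fixed dyadic grid, changing $P\tilde f$ by at most $n/4$ in $l_1$. If the result has $\|P\tilde f\|_1>2n$, replace it by zero. The output now always has polynomially many bits in $n$. Under the hypotheses of Lemma 10, no replacement occurs and $\|P(\tilde f-f)\|_1\le n/2$.

(ii) Write $r=x^\circ+\operatorname{ev}f_0$. Since $\sigma^\circ\le\|r\|_1$, (14) gives $\|Pf_0\|_1\le2\rho^{-H_1-1}\|r\|_1$. Let $B_0\ge1$ be the least power of two for which $B_0n$ exceeds this bound. Set $B_j=2^{-j}B_0$ and

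$$r_0=r,\qquad r_{j+1}=r_j-B_j\operatorname{ev}\tilde f_j,$$

where $\tilde f_j$ is the output of one round on $r_j/B_j$. Stop when $2AbB_jn<2^{-t-1}$. The number of rounds and all bit lengths are polynomial.

Write $r_j=x^\circ+\operatorname{ev}f_j$. By induction, $\|Pf_j\|_1\le B_jn$ as long as $\sigma^\circ\le\rho^{L+1}B_in$ for every $i<j$. For such $j$, (15) gives

$$\|r_j-x^\circ\|_1\le2AbB_jn. \tag{21}$$

(iii) For each iterate, solve (20) with $S$ the positions of its $k$ largest entries in magnitude outside $T$. Output a solution $\hat x$ with the least value.

Suppose first that $\sigma^\circ>\rho^{L+1}B_jn$ for some iterate. Applying (21) to the first such $j$ gives

$$\sigma_1(\hat x)\le\sigma_1(r_j)\le(1+2Ab\rho^{-L-1})\sigma^\circ.$$

Otherwise $\sigma^\circ<2^{-t}$, so $\sigma^\circ=0$. By (21), the last iterate is at distance less than $2^{-t-1}$ from $x^\circ$. Its $k$ largest positions outside $T$ then contain the support of $x^\circ_{T^c}$, and $\sigma_1(\hat x)=0$.

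Finally, let $x\in r+\mathcal C_R$. Apply Theorem 9 to $\hat x-x$, with $J$ the union of $T$ and the sets attaining $\sigma_1(x)$ and $\sigma_1(\hat x)$. This gives

$$\|\hat x-x\|_1\le\Gamma\big(\sigma_1(x)+\sigma_1(\hat x)\big).$$

Since $\sigma^\circ\le\sigma_1(x)$, the theorem follows. □

### 4.2 Block case with noise

For the Euclidean error we use one further result. Guruswami, Lee and Razborov [14] construct, in deterministic polynomial time, a rational subspace $\mathcal K\subset\mathbb R^m$ of codimension at most $\tau m$ on which

$$\|v\|_2\le\Lambda\|v\|_1/\sqrt m,\qquad\Lambda=(\tau^{-1}\log\log m)^{O(\log\log m)}.$$

**Theorem 12:** For every fixed $\varepsilon\in(0,1)$ there are positive constants $m_0$, $p_0$ and $C$ with the following property. For all integers $m\ge m_0$, $d\ge1$ and $0\le R\le m$, one can construct in deterministic polynomial time a rational matrix $\Phi$ with

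$$M\le(R+\varepsilon m)d$$

orthogonal rows of lengths in $[1,2]$. The following statements hold for every $T$ and $k$ with $|T|+2k\le R$, every $x\in\mathbb R^{md}$, and every $y=\Phi x+e$ with $\|e\|_2\le\nu$.

(a) If $0<p\le p_0$, every solution of (1) satisfies

$$\|x^*-x\|_{2,1}\le C_p\,m^{1-1/p}\sigma_p(x)+C\sqrt m\,\nu,$$

where $C_p$ depends only on $p$ and $\varepsilon$.

(b) For rational $y$, a deterministic polynomial-time algorithm computes from $y$, $T$ and $k$ a signal $\hat x$ with

$$\|\hat x-x\|_{2,1}\le C\big(\sigma_1(x)+\sqrt m\,\nu\big).$$

(c) Both bounds hold for the Euclidean error after their right sides are multiplied by $m^{-1/2}(\log m)^{O(\log\log\log m)}$.

*Proof:* Choose $\tau\le\varepsilon/23$ with $1/\tau$ an integer. Let $n$ be the least perfect square with $m'=nb\ge m$. For large $m$, we have $m'\le2m$.

Construct $\mathcal C_{R'}\subset\mathbb R^{m'}$ with $R'=R+\lceil\tau m\rceil$. Let $\mathcal C$ consist of the vectors of $\mathcal K$ which, when padded with zeros, lie in $\mathcal C_{R'}$. By Theorem 9, $\mathcal C$ is $(R',\Gamma)$-spread, and for large $m$,

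$$\operatorname{codim}\mathcal C\le R'+10\tau m'+\tau m\le R+\varepsilon m.$$

Let $\Phi$ be a rational measurement matrix of $\mathcal C$. Part (a) follows from Theorem 2.

For (b), put $r=\Phi^+y$ and $x'=x+\Phi^+e$. Then $\Phi x'=y$, so $x'\xi\in r\xi+\mathcal C$ for every $\xi\in\Xi$. Pad $r\xi$ with zeros, apply Theorem 11, and delete the added coordinates. If $S$ attains $\sigma_1(x)$, the resulting vector $z_\xi$ satisfies

$$\|z_\xi-x'\xi\|_1\le C'\|(x'\xi)_{(T\cup S)^c}\|_1.$$

Let $\hat x$ minimise $\mathbb E\|z\xi-z_\xi\|_1$ subject to $\Phi z=y$. This is a linear program of polynomial size, and $x'$ is feasible. By the triangle inequality and (2),

$$\|\hat x-x'\|_{2,1}\le2\sqrt3\,C'\|x'_{(T\cup S)^c}\|_{2,1}\le2\sqrt3\,C'\big(\sigma_1(x)+\sqrt m\,\nu\big).$$

Since $\|x'-x\|_{2,1}\le\sqrt m\,\nu$, part (b) follows.

Both $x^*$ and $\hat x$ are feasible for (1), so Corollary 3 gives (c). □

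**Remark 13:** The slowly growing factor in (c) comes only from $\mathcal K$. If randomness is allowed, take $\mathcal K$ to be the null space of $\lfloor\tau m\rfloor$ random sign rows. Then $\Lambda$ depends only on $\tau$ with high probability [29], and the decoder achieves $\|\hat x-x\|_2\le C(\varepsilon)\big(\sigma_1(x)/\sqrt m+\nu\big)$.

**Remark 14:** Theorems 9 and 11 also describe an explicit error-correcting code over the reals. It has dimension at least $m-R-10\tau m$. It corrects any $s$ erasures and $k$ arbitrary errors with $s+2k\le R$ in polynomial time, and amplifies additional $l_1$ noise by at most a constant depending on $\tau$.

## 5 Conclusion

For every fixed $\varepsilon>0$ and all large $m$, we have constructed deterministic matrices that come within $\varepsilon N$ rows of the minimum needed for uniform block-sparse recovery with partially known support. Up to this term, a known block costs $d$ measurements and an unknown block costs $2d$. Stable recovery at this rate is achieved both by $l_2/l_p$ minimisation with a small fixed exponent and by a polynomial-time algorithm, for every block length.

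The constants grow rapidly as $\varepsilon$ decreases, and we make no claim about practical performance. Two questions remain open: the best dependence of the stability constant on $\varepsilon$, and the corresponding trade-off when the sparsity is $o(m)$.
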